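\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\SD}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
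\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Stable Generalized Proximal Point Algorithms with Real Parameters:\\
Ergodic Rates, Growth, and Existence of Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Call a generalized proximal point algorithm stable if its iterates are bounded for every
maximally monotone operator with a zero on an infinite-dimensional Hilbert space. We
show that, for arbitrary prescribed real relaxation parameters, a stable algorithm is
governed by one explicit sequence: the distance $T_n$ that its resolvent points reach on
a constant operator of norm one. Suitable averages of the resolvent points, with weights
independent of the operator, have worst-case gap of exact order $1/T_n$. For every
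operator, the running maximum of the norms of these points grows like the resolvent curve
at time $T_n$, up to constants. Hence boundedness of the iterates and resolvent points
characterizes the existence of zeros if and only if $T_n\to\infty$. Stability also bounds
$T_n$ by a multiple of the sum of the stepsizes, so real parameters cannot improve the
order of the classical ergodic rate. Finally, for a constant stepsize, if a bounded,
nonnegative, nonsummable sequence of relaxation factors is stable, then its product with
any $\theta\in\left]0,1\right[$ gives weak convergence to a zero whenever one exists.
\end{abstract}

\section{Introduction}

In what follows,
\[
\boxed{\text{$\HH$ is an infinite-dimensional real Hilbert space and
$A:\HH\to2^{\HH}$ is maximally monotone.}}
\]

Rockafellar \cite{Roc} proved two things about the proximal point algorithm with
stepsizes bounded away from zero. Its iterates are bounded exactly when $A$ has a zero,
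and in that case they converge weakly to one. Ouyang \cite{Ouy} extended both
conclusions to the recursion
\begin{equation}\label{eq:gppa}
\boxed{(\forall k\in\NN)\quad
x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_k\J_{c_kA}x_k+\delta_ke_k,}
\end{equation}
where $c_k>0$ and $\alpha_k,\beta_k,\gamma_k,\delta_k$ are real. Its special cases
include the following.
\begin{enumerate}
\item The choice $\alpha_k=0$, $\beta_k=1-\gamma_k$ gives the relaxed method of Eckstein
and Bertsekas \cite{EB}. Factors $\gamma_k>2$ are considered in \cite{CY,WMYZ}.
\item Nonnegative parameters with $\alpha_k+\beta_k+\gamma_k=1$ give the anchored
methods of \cite{Xu,MX,YN}.
\end{enumerate}

The analysis in \cite{Ouy} has two stages. The first shows that the iterates are bounded
when $\zer A\neq\varnothing$. Its hypotheses always imply that
\begin{equation}\label{eq:region}
\Bigl|\beta_k+\frac{\gamma_k}{2}\Bigr|+\Bigl|\frac{\gamma_k}{2}\Bigr|\le1
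\quad\text{for all large }k.
\end{equation}
The second stage adds one of several lists of conditions to obtain the converse
implication, or convergence.

\emph{We ask how much of the second stage already follows from the conclusion of the
first, whether or not \eqref{eq:region} holds.}

We call \eqref{eq:gppa} \emph{stable} if $(x_k)$ is bounded for every $A$ with a zero and
all bounded data $d=(x_0,u,e_0,e_1,\dots)$. Boundedness of $(e_k)$ is only a
normalization, since $\norm{e_k}$ can be absorbed into $\delta_k$. Write
$p_k:=\J_{c_kA}x_k$ and set
\begin{equation}\label{eq:clock}
t_0:=0,\qquad t_{k+1}:=(\beta_k+\gamma_k)t_k+\gamma_kc_k,\qquad
T_n:=\max_{k\le n}\abs{t_k+c_k}.
\end{equation}
Our results concern stable algorithms. In the summary below, implied constants depend only
on the parameters.
\begin{enumerate}
\item[\textbf{R1:}] For every $A$, with or without zeros, Theorem~\ref{thm:growth} gives
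\[
\norm{d}_\infty+\max_{k\le n}\norm{p_k}\asymp\norm{d}_\infty+\norm{\J_{T_nA}0}.
\]
Suppose that $(c_k)$ is bounded, or that $\liminf\abs{\gamma_k}>0$ and
$(\alpha_k),(\beta_k),(\delta_k)$ are bounded. Then boundedness of $(x_k)$ is equivalent
to $\zer A\ne\varnothing$ for all $A$ and $d$ if and only if $(t_k)$ is unbounded
(Theorem~\ref{thm:equiv}).

\item[\textbf{R2:}] There are convex combinations $\bar p_n$ of $p_0,\dots,p_n$, with
weights independent of $A$ and $d$, such that
\[
(\forall(q,w)\in\gra A)\quad
\innp{w,\bar p_n-q}\lesssim\frac{\norm{d}_\infty^2+\norm{q}^2}{T_n}
\]
(Theorem~\ref{thm:rate}). No convex combination achieves a better worst-case order, and
$T_n\lesssim c_0+\dots+c_n$ (Propositions~\ref{prop:lower} and~\ref{prop:speed}).

\item[\textbf{R3:}] Suppose that $(c_k)$ is bounded, that $(\gamma_k)$ is bounded and
nonnegative, that $\sum\gamma_kc_k=\infty$, and that $(\alpha_k)$, $(\delta_k)$ and
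$(1-\beta_k-\gamma_k)$ are absolutely summable. Then an arbitrarily small damping makes
the iterates converge weakly to a zero whenever one exists (Theorem~\ref{thm:weak}).
\end{enumerate}
The growth estimate and \textbf{R2} hold for all linear schemes with prescribed
coefficients and any amount of memory. We also treat schemes that are stable only on
subdifferentials, for which we obtain the order $1/T_n$ for function values.

The proofs rest on one observation. If a run stays far from solving its problem, then its
monotonicity inequalities have room to spare. This room can be used to push the iterates
along an additional coordinate while a zero stays in place, and stability limits how far
they can be pushed. We do not characterize stability itself, and we do not address strong
convergence. Earlier work is discussed in Remarks~\ref{rem:equiv} and~\ref{rem:conv}.

Section~\ref{sec:prelim} introduces linear schemes and shows that stability is always
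uniform. Section~\ref{sec:bounded} proves \textbf{R1}, and Section~\ref{sec:conv} proves
\textbf{R2} and \textbf{R3}.

Our notation follows \cite{BC}. In particular, $\NN=\{0,1,\dots\}$,
$\J_A=(\Id+A)^{-1}$, and $\gra A$ and $\zer A$ are the graph and the set of zeros of $A$.
For a sequence $d=(d_j)$ in $\HH$, we put $\norm{d}_\infty=\sup_j\norm{d_j}$. We write
$\MM$ for the class of maximally monotone operators on $\HH$, and $\SD$ for the subclass
of subdifferentials of proper lower semicontinuous convex functions. The letter $\CC$
denotes either class. We identify $\HH\times\RR$, $\HH\times\HH$ and $\ell^2(\HH)$ with
$\HH$ by linear isometries. An operator on $\RR^m$ is regarded as an operator on
$\RR^m\times\HH\cong\HH$ by taking its product with the zero operator. Thus our
conclusions apply to finite-dimensional problems, although stability is assumed on $\HH$.

\section{Preliminaries}\label{sec:prelim}

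\subsection*{Sequences and maximally monotone operators}

\begin{fact}\label{fact:seq}{\rm\cite[Lemmas~5.31 and~2.47]{BC}}
\begin{enumerate}
\item\label{seq:i} If $a_k,b_k\ge0$, $\sum b_k<\infty$ and $a_{k+1}\le a_k+b_k$, then
$(a_k)$ converges.
\item\label{seq:ii} Let $\varnothing\ne Z\subseteq\HH$. If $(\norm{x_k-z})$ converges for
each $z\in Z$ and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$
converges weakly to a point of $Z$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:mono}{\rm\cite[Chapters~20, 21 and~23]{BC}}
Let $c,\varepsilon>0$.
\begin{enumerate}
\item\label{mono:ext} Every monotone subset of $\HH\times\HH$ lies in the graph of a
maximally monotone operator.
\item\label{mono:minty} A monotone operator $B$ is maximal if and only if $\Id+B$ is
surjective.
\item $\J_{cA}:\HH\to\HH$ is nonexpansive, and $p=\J_{cA}x$ if and only if
$(x-p)/c\in Ap$.
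\item\label{mono:closed} $\gra A$ is sequentially closed in
$\HH^{\rm weak}\times\HH^{\rm strong}$.
\item\label{mono:yosida} The operator
$A_\varepsilon:=(\Id-\J_{\varepsilon A})/\varepsilon$ is maximally monotone and
$\varepsilon$-cocoercive, that is,
$\innp{x-y,A_\varepsilon x-A_\varepsilon y}\ge
\varepsilon\norm{A_\varepsilon x-A_\varepsilon y}^2$. Moreover,
$\zer A_\varepsilon=\zer A$ and $(A_\varepsilon)_c=A_{\varepsilon+c}$.
\end{enumerate}
\end{fact}

The next two properties of the resolvent curve are classical.

\begin{fact}\label{fact:curve}
The function $t\mapsto\norm{\J_{tA}0}/t$ is nonincreasing on $\left]0,\infty\right[$. If
$\zer A=\varnothing$, then $\norm{\J_{tA}0}\to\infty$ as $t\to\infty$.
\end{fact}

\begin{proof}
Put $q_t=\J_{tA}0$, so that $-q_t/t\in Aq_t$. Monotonicity and the Cauchy--Schwarz
inequality give $(\norm{q_t}-\norm{q_s})(\norm{q_t}/t-\norm{q_s}/s)\le0$. For $t>s$, this
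rules out $\norm{q_t}/t>\norm{q_s}/s$. If $q_t$ is bounded along a sequence
$t\to\infty$, then Fact~\ref{fact:mono}\ref{mono:closed} produces a zero.
\end{proof}

\subsection*{Linear schemes}

\begin{definition}
A \emph{linear scheme} consists of numbers $c_k>0$, real numbers $h_{kj}$ for $j<k$, and
real numbers $a_{kj}$, finitely many of which are nonzero for each $k$. Its \emph{run}
for $A$ and a bounded sequence $d$ in $\HH$ is defined by
\[
x_k=\sum_ja_{kj}d_j-\sum_{j<k}h_{kj}v_j,\qquad p_k=\J_{c_kA}x_k,\qquad
v_k=\frac{x_k-p_k}{c_k}.
\]
We set $h_{kk}:=c_k$, $\tau_k:=\sum_{j\le k}h_{kj}$ and
$T_n:=\max_{k\le n}\abs{\tau_k}\ge c_0$. The scheme is \emph{$\CC$-stable} if $(x_k)$ is
bounded for every $A\in\CC$ with a zero and every bounded $d$.
\end{definition}

With $\sigma_k:=\beta_k+\gamma_k$, the recursion \eqref{eq:gppa} reads
\begin{equation}\label{eq:gppav}
x_{k+1}=\alpha_ku+\sigma_kx_k-\gamma_kc_kv_k+\delta_ke_k.
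\end{equation}
It is therefore a linear scheme with $h_{kj}=\gamma_jc_j\prod_{i=j+1}^{k-1}\sigma_i$ for
$j<k$. Here $\tau_k=t_k+c_k$, in agreement with \eqref{eq:clock}, and ``stable'' means
$\MM$-stable.

By induction on $k$, the pairs $(p_k,v_k)_{k\le n}$ of a run are the only ones satisfying
\begin{equation}\label{eq:recognize}
(\forall k\le n)\quad(p_k,v_k)\in\gra A\quad\text{and}\quad
p_k=\sum_ja_{kj}d_j-\sum_{j\le k}h_{kj}v_j.
\end{equation}
Two operations on runs will be used.
\begin{itemize}
\item \emph{Scaling by $\kappa>0$.} Replacing $A$ and $d$ by $\kappa A(\cdot/\kappa)$ and
$\kappa d$ multiplies the run and the zeros by $\kappa$. If $A=\partial f$, we replace
$f$ by $\kappa^2f(\cdot/\kappa)$.
\item \emph{Products.} The run for $A\times A'$ with data $(d_j,d'_j)_j$ is the pair of
the two runs. For subdifferentials, we use the function $(x,x')\mapsto f(x)+f'(x')$.
\end{itemize}

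The following result is a form of the uniform boundedness principle.

\begin{proposition}\label{prop:K}
For every $\CC$-stable scheme there is $K\ge1$ such that, for all $A\in\CC$,
$z\in\zer A$, bounded $d$ and $k\in\NN$,
\begin{equation}\label{eq:K}
\max\{\norm{x_k},\norm{p_k}\}^2\le K^2\bigl(\norm{d}_\infty^2+\norm{z}^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Since $\norm{p_k-z}\le\norm{x_k-z}$, it is enough to bound $x_k$. The run vanishes if
$d=0$ and $z=0$. If no bound exists, scaling therefore yields $A_i\in\CC$,
$z_i\in\zer A_i$ and data $d^i$ whose runs satisfy
\[
\norm{d^i}_\infty^2+\norm{z_i}^2\le2^{-i}\quad\text{and}\quad
\sup_k\norm{x^i_k}\ge i\qquad(i\in\NN).
\]
Let $B$ be the operator on $\ell^2(\HH)$ whose graph consists of all pairs of square
summable sequences $((y_i),(w_i))$ with $w_i\in A_iy_i$ for every $i$. It is monotone, and
$(z_i)$ is one of its zeros. As $\norm{\J_{cA_i}y_i-z_i}\le\norm{y_i-z_i}$, the
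componentwise resolvents map $\ell^2(\HH)$ into itself. They are thus the resolvents of
$B$, and $B$ is maximal by Fact~\ref{fact:mono}\ref{mono:minty}.

If $A_i=\partial f_i$, normalize $f_i(z_i)=0$. Then $F((y_i)):=\sum_if_i(y_i)$ is proper,
lower semicontinuous and convex. On $\gra B$ we have
$0\le f_i(y_i)\le\innp{w_i,y_i-z_i}$, so $F((y_i))<\infty$. Summing the subgradient
inequalities gives $\gra B\subseteq\gra\partial F$, and hence $B=\partial F$.

In both cases $B\in\CC$. The data $d_j:=(d^i_j)_i$ are bounded, whereas the iterates
$(x^i_k)_i$ are not. This contradicts stability.
\end{proof}

From now on, $K$ denotes any constant $K\ge1$ for which \eqref{eq:K} holds.

\section{Stable generalized proximal point algorithms}\label{sec:bounded}

Given a run, define the \emph{gap} at a point $q$ by
\[
s_k(q):=\begin{cases}
\innp{v_k,p_k-q},&\text{if }\CC=\MM\text{ and }q\in\HH;\\
f(p_k)-f(q),&\text{if }\CC=\SD,\ A=\partial f\text{ and }q\in\dom f.
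\end{cases}
\]
In both cases,
\begin{equation}\label{eq:gap}
(\forall(q,w)\in\gra A)\quad s_k(q)\ge\innp{w,p_k-q}.
\end{equation}

\subsection*{Adding one coordinate}

The next lemma is our main tool. It does not assume that $A$ has a zero.

\begin{lemma}\label{lem:lift}
Consider a run of a $\CC$-stable scheme with $A\in\CC$. Let $n\in\NN$, $\eta\ge0$ and
$\zeta\in\RR$, and suppose that $s_k(q)\ge\eta(\eta T_n+\zeta)$ for all $k\le n$. Then
\[
(\forall k\le n)\quad\max\{\norm{x_k},\norm{p_k},\eta T_n\}^2\le
K^2\bigl(\norm{d}_\infty^2+\norm{q}^2+\zeta^2\bigr).
\]
\end{lemma}

\begin{proof}
In $\HH\times\RR$, put
\[
\hat d_j=(d_j,0),\qquad\hat p_k=(p_k,-\eta\tau_k),\qquad\hat v_k=(v_k,\eta),\qquad
\hat q=(q,\zeta).
\]
By the definition of $\tau_k$, these points satisfy the linear equations in
\eqref{eq:recognize}. We construct $\hat A\in\CC$ such that $\hat q\in\zer\hat A$ and
$\hat v_k\in\hat A\hat p_k$ for $k\le n$.

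\emph{Case 1: $\CC=\MM$.} For $j,k\le n$,
\begin{align*}
\innp{\hat p_k-\hat p_j,\hat v_k-\hat v_j}&=\innp{p_k-p_j,v_k-v_j}\ge0,\\
\innp{\hat p_k-\hat q,\hat v_k}&=s_k(q)-\eta(\eta\tau_k+\zeta)\ge0.
\end{align*}
So $\{(\hat p_k,\hat v_k):k\le n\}\cup\{(\hat q,0)\}$ is monotone, and
Fact~\ref{fact:mono}\ref{mono:ext} provides $\hat A$.

\emph{Case 2: $\CC=\SD$.} Let $\hat f(x,y):=\max\{f(x)+\eta y,\ f(q)+\eta\zeta\}$. The
point $\hat q$ minimizes $\hat f$. By hypothesis, the first term attains the maximum at
$\hat p_k$, so $\hat v_k\in\partial\hat f(\hat p_k)$. Take $\hat A=\partial\hat f$.

By \eqref{eq:recognize}, the pairs $(\hat p_k,\hat v_k)_{k\le n}$ belong to the run for
$\hat A$ and $\hat d$. Its iterate $\hat p_k+c_k\hat v_k$ has first component $x_k$. Now
apply \eqref{eq:K} with the zero $\hat q$, and note that
$\max_{k\le n}\norm{\hat p_k}\ge\eta T_n$.
\end{proof}

\begin{proposition}\label{prop:min}
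Every run of a $\CC$-stable scheme with $A\in\CC$ satisfies, for all $n$ and all $q$ at
which the gap is defined,
\[
\min_{k\le n}s_k(q)\le\frac{K^2(\norm{d}_\infty^2+\norm{q}^2)}{T_n}.
\]
\end{proposition}

\begin{proof}
Let $s$ be the minimum. If $s>0$, apply Lemma~\ref{lem:lift} with $\zeta=0$ and
$\eta=\sqrt{s/T_n}$, for which $(\eta T_n)^2=sT_n$.
\end{proof}

\subsection*{Growth of the iterates}

\begin{theorem}\label{thm:growth}
Every run of a $\CC$-stable scheme with $A\in\CC$ satisfies, for all $n\in\NN$,
\begin{align}
\norm{\J_{T_nA}0}&\le2K^2\Bigl(\norm{d}_\infty+2\max_{k\le n}\norm{p_k}\Bigr),
\label{eq:low}\\
\max_{k\le n}\max\{\norm{x_k},\norm{p_k}\}&\le K\norm{d}_\infty+5K^2\norm{\J_{T_nA}0}.
\label{eq:up}
\end{align}
\end{theorem}

\begin{proof}
Write $r=\norm{d}_\infty$, $T=T_n$, $R=\norm{\J_{TA}0}$ and
$M=\max_{k\le n}\norm{p_k}$, and let $N$ be the left side of \eqref{eq:up}. We use twice
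that $y^2\le ay+b^2$ with $a,b\ge0$ implies $y\le a+b$.

To prove \eqref{eq:low}, let $L=T/(2K^2)$ and $q=\J_{LA}0$. Since $-q/L\in Aq$,
inequality \eqref{eq:gap} gives $s_k(q)\ge(\norm{q}^2-M\norm{q})/L$ for $k\le n$.
Proposition~\ref{prop:min} then yields
\[
2\bigl(\norm{q}^2-M\norm{q}\bigr)\le r^2+\norm{q}^2.
\]
Hence $\norm{q}\le2M+r$. By Fact~\ref{fact:curve}, $R\le(T/L)\norm{q}=2K^2\norm{q}$.

To prove \eqref{eq:up}, let $q=\J_{TA}0$. Now \eqref{eq:gap} gives $s_k(q)\ge-RN/T$ for
$k\le n$. The numbers $\eta=\sqrt{RN}/T$ and $\zeta=-2\sqrt{RN}$ satisfy
$\eta(\eta T+\zeta)=-RN/T$. By Lemma~\ref{lem:lift},
\[
N^2\le K^2(r^2+R^2+4RN).
\]
Therefore $N\le4K^2R+K(r+R)\le Kr+5K^2R$.
\end{proof}

\subsection*{Boundedness as a test for the existence of zeros}

\begin{theorem}\label{thm:equiv}
For every linear scheme, the following are equivalent.
\begin{enumerate}
\item\label{eqv:i} For all $A\in\CC$ and all bounded $d$, we have
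$\zer A\ne\varnothing$ if and only if both $(x_k)$ and $(p_k)$ are bounded.
\item\label{eqv:ii} The scheme is $\CC$-stable and $T_n\to\infty$.
\end{enumerate}
Suppose that the scheme is \eqref{eq:gppa} and that
\begin{equation}\label{eq:nd}
\sup_kc_k<\infty\quad\text{or}\quad
\Bigl[\,\liminf_{k\to\infty}\abs{\gamma_k}>0\ \text{ and }\
\sup_k\bigl(\abs{\alpha_k}+\abs{\beta_k}+\abs{\delta_k}\bigr)<\infty\Bigr].
\end{equation}
Then these statements are also equivalent to each of the following.
\begin{enumerate}[resume]
\item\label{eqv:iii} For all $A\in\CC$ and all bounded $d$, we have
$\zer A\ne\varnothing$ if and only if $(x_k)$ is bounded.
\item\label{eqv:iv} The scheme is $\CC$-stable and $(t_k)$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a unit vector $\nu$. The constant operator $A\equiv\nu$ lies in $\SD$ and has no zero.

\ref{eqv:i}$\Rightarrow$\ref{eqv:ii}: Stability is part of \ref{eqv:i}. If the
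nondecreasing sequence $(T_n)$ were bounded, then \eqref{eq:up} would make the runs for
$A\equiv\nu$ bounded.

\ref{eqv:ii}$\Rightarrow$\ref{eqv:i}: If $A$ has a zero, use \eqref{eq:K}. Otherwise,
$(p_k)$ is unbounded by \eqref{eq:low} and Fact~\ref{fact:curve}.

Now assume \eqref{eq:nd}. We claim that boundedness of $(x_k)$ implies that of $(p_k)$.
Under the first alternative, fix $(q,w)\in\gra A$ and use
$\norm{p_k-q}\le\norm{x_k-q-c_kw}$. Under the second, solve \eqref{eq:gppa} for $p_k$, as
in \cite[Proposition~3.5]{Ouy}. This proves the claim, and with it
\ref{eqv:i}$\Leftrightarrow$\ref{eqv:iii}.

Finally, the run for $A\equiv\nu$ and $d=0$ is $x_k=-t_k\nu$, $p_k=-\tau_k\nu$. By the
claim, $(T_n)$ is bounded if $(t_k)$ is. For a $\CC$-stable scheme, \eqref{eq:up} gives
$\abs{t_n}\le5K^2T_n$. Hence \ref{eqv:ii}$\Leftrightarrow$\ref{eqv:iv}.
\end{proof}

\begin{example}\label{ex:test}
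Let $\alpha_k=\delta_k=0$ and $\beta_k=1-\gamma_k$. For $z\in\zer A$, monotonicity gives
\begin{equation}\label{eq:fejer}
\norm{x_{k+1}-z}^2\le\norm{x_k-z}^2+\gamma_k(\gamma_k-2)c_k^2\norm{v_k}^2.
\end{equation}
\begin{enumerate}
\item\label{ex:outside} \emph{Stability does not require \eqref{eq:region}.} Let $c_k=1$,
$\gamma_{2k}=1$ and $\gamma_{2k+1}=1+\sqrt2$. Nonexpansiveness of $\J_A$ gives
$\norm{v_{2k+1}}\le\norm{v_{2k}}$, so \eqref{eq:fejer} implies
$\norm{x_k-z}\le\norm{x_0-z}$. At odd steps, the left side of \eqref{eq:region} equals
$\sqrt2$.

\item \emph{Without stability, a bounded run need not certify a zero.} Let $c_k=1$ and
$\gamma_k=\gamma>2$, so that $t_k=\gamma k$. The convex function
$f(\xi_1,\xi_2)=\max\{\abs{\xi_1},\exp\xi_2\}$ has no minimizer. If
$\exp y<\gamma/2-1$, then $\J_{\partial f}(\pm\gamma/2,y)=(\pm(\gamma/2-1),y)$. Thus the
points $(\pm\gamma/2,y)$ form a periodic orbit.

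\item \emph{Condition \eqref{eq:nd} cannot be omitted.} Let $\gamma_k=2^{-k}$ and
$c_k=4^k$. The scheme is stable by \eqref{eq:fejer}, and $t_k=2^k-1$. Take $A=\exp$ on
$\RR$ and $x_0=0$. Then $x_k\le0$, and $y_k:=x_k-p_k>0$ satisfies
$y_k\le4^k\exp(-y_k)$, so $y_k\le1+2k$. Hence $x_k=-\sum_{j<k}2^{-j}y_j$ is bounded,
although $\zer A=\varnothing$.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:equiv}
\begin{enumerate}
\item In \cite[Theorems~3.11 and~3.12]{Ouy}, the equivalence in
Theorem~\ref{thm:equiv}\ref{eqv:iii} is proved under a sufficient condition for stability
together with one of six further lists of assumptions. Once the errors are normalized,
\eqref{eq:nd} holds in each of these cases. Under \eqref{eq:nd}, all six lists can
therefore be replaced by $\sup_k\abs{t_k}=\infty$, and this condition cannot be weakened.
The same is true for stable parameters that violate \eqref{eq:region}.
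\item Comparisons between nonexpansive iterations and resolvents are classical; see Plant
and Reich \cite{PR}. Park and Ryu \cite{PaR} study infeasibility detection by the
Krasnosel'ski\u{\i}--Mann and Halpern iterations. These works give precise asymptotics
for particular methods. Theorem~\ref{thm:growth} gives only the order of growth, but it
does so for every stable linear scheme.
\end{enumerate}
\end{remark}

\section{Convergence of stable algorithms}\label{sec:conv}

\subsection*{Ergodic rates}

\begin{theorem}\label{thm:rate}
For every $\CC$-stable scheme there are weights $\lambda_{nk}\ge0$ with
$\sum_{k\le n}\lambda_{nk}=1$, depending only on the scheme and on $\CC$, such that
\begin{equation}\label{eq:cert}
\sum_{k\le n}\lambda_{nk}s_k(q)\le\frac{K^2(\norm{d}_\infty^2+\norm{q}^2)}{T_n}
\end{equation}
for all $A\in\CC$, all bounded $d$, all $n$, and all $q$ at which the gap is defined. The
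points $\bar p_n:=\sum_{k\le n}\lambda_{nk}p_k$ have the following properties.
\begin{enumerate}
\item\label{rate:i} For $(q,w)\in\gra A$, the right side of \eqref{eq:cert} bounds
$\innp{w,\bar p_n-q}$.
\item\label{rate:ii} If $A=\partial f$ and $q\in\dom f$, it also bounds
$f(\bar p_n)-f(q)$ and $\min_{k\le n}f(p_k)-f(q)$.
\item\label{rate:iii} If $T_n\to\infty$, then every weak sequential cluster point of
$(\bar p_n)$ is a zero of $A$. In this case, $(\bar p_n)$ is bounded if
$\zer A\ne\varnothing$, and $\norm{\bar p_n}\to\infty$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n$. Let $G\subseteq\RR^{n+1}$ be the nonempty set of all vectors
$(s_k(q))_{k\le n}$ that arise from some $A\in\CC$, $d$ and $q$ with
$\norm{d}_\infty^2+\norm{q}^2\le1$.

Scaling a run and $q$ by $\kappa$ multiplies the gaps by $\kappa^2$. Taking a product
adds the gaps, and $\norm{(d_j,d'_j)_j}_\infty^2\le\norm{d}_\infty^2+\norm{d'}_\infty^2$.
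Given two elements of $G$ and $\theta\in\left]0,1\right[$, we may therefore scale the
underlying runs by $\sqrt\theta$ and $\sqrt{1-\theta}$ and take their product. This shows
that $G$ is convex.

By Proposition~\ref{prop:min}, $G$ does not meet the open convex set
$O=\{s\in\RR^{n+1}:\min_ks_k>K^2/T_n\}$. So there is a nonzero $\lambda\in\RR^{n+1}$ with
\[
\sup_{s\in G}\innp{\lambda,s}\le\inf_{s\in O}\innp{\lambda,s}.
\]
The infimum is finite, which forces $\lambda\ge0$. Normalize $\lambda$ to have sum one.
The infimum then equals $K^2/T_n$, and \eqref{eq:cert} follows by scaling.

Assertion \ref{rate:i} follows from \eqref{eq:gap}. Assertion \ref{rate:ii} follows from
$s_k(q)\ge f(p_k)-f(q)$ and convexity. If $T_n\to\infty$ and $p$ is a weak sequential
cluster point of $(\bar p_n)$, then \ref{rate:i} gives $\innp{p-q,0-w}\ge0$ for all
$(q,w)\in\gra A$. By maximality, $0\in Ap$. The rest of \ref{rate:iii} follows from
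\eqref{eq:K} and the weak sequential compactness of closed balls.
\end{proof}

The order $1/T_n$ is exact for each scheme separately. We use a function of the type that
is extremal for the classical proximal point algorithm \cite{THG}.

\begin{proposition}\label{prop:lower}
Consider any linear scheme. Let $T\ge T_n$, let $\nu$ be a unit vector, and set
\[
f(x)=\frac{\max\{\innp{\nu,x}+1,0\}}{2T},\qquad q=-\nu,\qquad w=\frac{\nu}{2T}.
\]
Then $q$ minimizes $f$ and $w\in\partial f(q)$. For the run with $A=\partial f$ and
$d=0$, every convex combination $p$ of $p_0,\dots,p_n$ satisfies
$f(p)-f(q)=\innp{w,p-q}\ge1/(4T)$.
\end{proposition}

\begin{proof}
For $k\le n$, we have $\innp{\nu,-\tau_kw}\ge-1/2$, so $\nabla f(-\tau_kw)=w$. By
\eqref{eq:recognize}, $v_k=w$ and $p_k=-\tau_kw$. Hence $\innp{\nu,p}+1\ge1/2$.
\end{proof}

For Rockafellar's algorithm, $T_n=c_0+\dots+c_n$. An argument of Bernstein type shows that
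other $\MM$-stable schemes gain at most a constant factor.

\begin{proposition}\label{prop:speed}
Every $\MM$-stable scheme satisfies $T_n\le3K(c_0+\dots+c_n)$.
\end{proposition}

\begin{proof}
For $\operatorname{Re}\omega\ge0$, the operator $Ax=\omega(x-1)$ on
$\mathbb{C}\cong\RR^2$ is maximally monotone and vanishes at $1$. With $d=0$,
\eqref{eq:recognize} becomes
\[
p_k=\omega\sum_{j\le k}h_{kj}(1-p_j).
\]
By induction, $(1-p_k)\prod_{j\le k}(1+c_j\omega)$ is a polynomial in $\omega$ of degree
at most $k$. Thus $p_n=P(\omega)/\prod_{j\le n}(1+c_j\omega)$, where $P$ is a polynomial
with $\deg P\le n+1$, $P(0)=0$ and $P'(0)=\tau_n$.

By \eqref{eq:K}, $\abs{p_n}\le K$ on the closed right half-plane. The rational function
$P(\omega)/\prod_{j\le n}(1-c_j\omega)$ has no pole in the closed left half-plane or at
infinity, and its modulus on the imaginary axis is $\abs{p_n}$. By the maximum principle,
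it is bounded by $K$ on the left half-plane. Hence
\[
(\forall\omega\in\mathbb{C})\quad
\abs{P(\omega)}\le K\prod_{j\le n}(1+c_j\abs{\omega})\le K\exp(S\abs{\omega}),
\qquad S:=c_0+\dots+c_n.
\]
Cauchy's estimate on the circle $\abs{\omega}=1/S$ gives $\abs{\tau_n}\le3KS$. Since $S$
increases with $n$, the same bound holds for $T_n$.
\end{proof}

\subsection*{Weak convergence}

Stability and $T_n\to\infty$ do not imply that the iterates converge. For instance, the
iteration $x_{k+1}=2\J_Ax_k-x_k$ is stable, but it moves along a circle when $A$ is the
rotation of $\RR^2$ by a right angle. Under the assumptions below, any amount of damping
restores convergence. The proof again adds a coordinate, which is now driven by the
residuals.

\begin{lemma}\label{lem:lift2}
Consider a run of an $\MM$-stable scheme, where $A:\HH\to\HH$ is
$\varepsilon$-cocoercive for some $\varepsilon>0$ and $z\in\zer A$. There are
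$b_k,\pi_k\ge0$ such that, for all $k\in\NN$,
\[
\pi_k=\sum_{j\le k}h_{kj}b_j,\qquad\pi_kb_k=\varepsilon\norm{v_k}^2,\qquad
\pi_k^2\le K^2\bigl(\norm{d}_\infty^2+\norm{z}^2\bigr).
\]
\end{lemma}

\begin{proof}
Define recursively
\[
y_k=\sum_{j<k}h_{kj}b_j,\qquad
b_k=\frac{\sqrt{y_k^2+4c_k\varepsilon\norm{v_k}^2}-y_k}{2c_k},\qquad
\pi_k=y_k+c_kb_k.
\]
Then $b_k,\pi_k\ge0$, and the two identities hold. In $\HH\times\RR$, put
$\hat p_k=(p_k,\pi_k)$, $\hat v_k=(v_k,-b_k)$ and $\hat z=(z,0)$. By the inequality of
arithmetic and geometric means,
$\pi_kb_j+\pi_jb_k\ge2\varepsilon\norm{v_k}\norm{v_j}$. Therefore
\[
(\pi_k-\pi_j)(b_k-b_j)\le\varepsilon\bigl(\norm{v_k}-\norm{v_j}\bigr)^2
\le\varepsilon\norm{v_k-v_j}^2\le\innp{p_k-p_j,v_k-v_j},
\]
which means that $\innp{\hat p_k-\hat p_j,\hat v_k-\hat v_j}\ge0$. Moreover,
$\innp{\hat p_k-\hat z,\hat v_k}\ge\varepsilon\norm{v_k}^2-\pi_kb_k=0$. By
Fact~\ref{fact:mono}\ref{mono:ext}, the pair $(\hat z,0)$ and all pairs
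$(\hat p_k,\hat v_k)$ lie in the graph of one maximally monotone operator. By
\eqref{eq:recognize}, the latter pairs form its run with data $(d_j,0)$. The bound on
$\pi_k$ now follows from \eqref{eq:K}.
\end{proof}

\begin{theorem}\label{thm:weak}
Suppose that \eqref{eq:gppa} is $\MM$-stable, that $(c_k)$ is bounded, that $(\gamma_k)$
is bounded and nonnegative, and that
\[
\sum_k\gamma_kc_k=\infty,\qquad
\sum_k\bigl(\abs{\alpha_k}+\abs{1-\beta_k-\gamma_k}+\abs{\delta_k}\bigr)<\infty.
\]
Let $\zer A\ne\varnothing$, let $d$ be bounded, and let $\varepsilon>0$.
\begin{enumerate}
\item\label{weak:i} If $A:\HH\to\HH$ is $\varepsilon$-cocoercive, then $(x_k)$ converges
weakly to a zero of $A$.
\item\label{weak:ii} For any maximally monotone $A$ with a zero, the same conclusion holds
after replacing $(\beta_k,\gamma_k,c_k)$ by
\[
\gamma_k'=\frac{c_k}{c_k+\varepsilon}\,\gamma_k,\qquad
\beta_k'=\beta_k+\gamma_k-\gamma_k',\qquad c_k'=c_k+\varepsilon.
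\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{weak:i}: Write $h_k=\gamma_kc_k$. This sequence is bounded and nonnegative.

\emph{Step 1: $\sum h_k\norm{v_k}^2<\infty$.} Take $b_k$ and $\pi_k$ from
Lemma~\ref{lem:lift2}. The numbers $y_k=\pi_k-c_kb_k$ are bounded above and satisfy
$y_{k+1}=\sigma_ky_k+h_kb_k$. Choose $m$ such that $\sigma_k>0$ for $k\ge m$. Since
$\sum\abs{1-\sigma_k}<\infty$, the products $\Pi_n=\prod_{k=m}^{n-1}\sigma_k$ converge to
a positive limit. For $n>m$,
\[
\frac{y_n}{\Pi_n}=y_m+\sum_{k=m}^{n-1}\frac{h_kb_k}{\Pi_{k+1}}.
\]
Hence $\sum h_kb_k<\infty$. The claim follows because $\varepsilon\norm{v_k}^2=\pi_kb_k$
and $(\pi_k)$ is bounded.

\emph{Step 2: $(\norm{x_k-z})$ converges for each $z\in\zer A$.} By \eqref{eq:gppav},
\[
x_{k+1}=x_k-h_kv_k+g_k,\qquad g_k:=\alpha_ku+(\sigma_k-1)x_k+\delta_ke_k.
\]
Stability makes $(x_k)$ bounded, so $\sum\norm{g_k}<\infty$. Since
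$\innp{v_k,x_k-z}=\innp{v_k,p_k-z}+c_k\norm{v_k}^2\ge0$, we obtain
\[
\norm{x_{k+1}-z}^2\le\norm{x_k-z}^2+h_k^2\norm{v_k}^2+2\norm{g_k}\norm{x_{k+1}-z}.
\]
Now apply Step~1 and Fact~\ref{fact:seq}\ref{seq:i}.

\emph{Step 3: $r_k:=\norm{Ax_k}\to0$.} The operator $A$ is $1/\varepsilon$-Lipschitz and
$Ap_k=v_k$. Thus $(r_k)$ is bounded, and
\[
r_k\le\Bigl(1+\frac{c_k}{\varepsilon}\Bigr)\norm{v_k},\qquad
r_{k+1}\le r_k+\frac{h_k\norm{v_k}+\norm{g_k}}{\varepsilon}.
\]
Square the second inequality and use the first in the term $r_kh_k\norm{v_k}$. This gives
a constant $C$ with
\[
r_{k+1}^2\le r_k^2+C\bigl(h_k\norm{v_k}^2+\norm{g_k}\bigr).
\]
So $(r_k)$ converges. Its limit is zero, because $\sum h_kr_k^2<\infty$ and
$\sum h_k=\infty$.

By Step~3 and Fact~\ref{fact:mono}\ref{mono:closed}, all weak sequential cluster points of
$(x_k)$ are zeros of $A$. Step~2 and Fact~\ref{fact:seq}\ref{seq:ii} give weak
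convergence.

\ref{weak:ii}: The new parameters leave $\sigma_k$ and $\gamma_kc_k$ unchanged in
\eqref{eq:gppav}, and $v_k$ becomes $A_{c_k+\varepsilon}x_k=(A_\varepsilon)_{c_k}x_k$. So
the new iterates are those of the original scheme applied to $A_\varepsilon$. Combine
\ref{weak:i} with Fact~\ref{fact:mono}\ref{mono:yosida}.
\end{proof}

For bounded nonnegative relaxation factors and a constant stepsize, Rockafellar's two
conclusions thus imply each other, up to a factor arbitrarily close to one.

\begin{corollary}\label{cor:lax}
Let $c>0$, let $(\gamma_k)$ be bounded and nonnegative, and consider
\[
x_{k+1}=(1-\theta\gamma_k)x_k+\theta\gamma_k\J_{cA}x_k.
\]
Each of the following statements implies the next.
\begin{enumerate}
\item\label{lax:i} For $\theta=1$, all $A\in\MM$ with a zero and all $x_0$, the iterates
converge weakly to a zero.
\item\label{lax:ii} For $\theta=1$, all $A\in\MM$ and all $x_0$, the iterates are bounded
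if and only if $\zer A\ne\varnothing$.
\item\label{lax:iii} For all $\theta\in\left]0,1\right[$, all $A\in\MM$ with a zero and
all $x_0$, the iterates converge weakly to a zero.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{lax:i}$\Rightarrow$\ref{lax:ii}: The scheme is stable. Suppose that
$T=\sup_nT_n<\infty$. The run in Proposition~\ref{prop:lower} then has
$\innp{\nu,x_k}\ge-1/2$ for all $k$, whereas every zero $z$ has $\innp{\nu,z}\le-1$. This
contradicts \ref{lax:i}. So $T_n\to\infty$, and Theorem~\ref{thm:equiv} applies.

\ref{lax:ii}$\Rightarrow$\ref{lax:iii}: By Theorem~\ref{thm:equiv}, the scheme with
$\theta=1$ is stable and $\sum\gamma_k=\infty$. Apply
Theorem~\ref{thm:weak}\ref{weak:ii} to the operator $\theta A$ with
$\varepsilon=c/\theta-c$.
\end{proof}

The choice $\gamma_k\equiv2$ satisfies \ref{lax:ii} but not \ref{lax:i}, so the damping
cannot be removed.

\begin{remark}\label{rem:conv}
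We close by relating this section to earlier work.
\begin{enumerate}
\item For the classical algorithm, ergodic convergence is due to Lions \cite{Lio}, and the
rate $1/\sum c_k$ for function values to G\"uler \cite{Gul}. Theorem~\ref{thm:rate} turns
any proof of boundedness for a linear scheme, such as
\cite[Propositions~3.3 and~3.4]{Ouy}, into an ergodic bound of the correct order. Our
weights come from a separation argument and are not explicit. The bound on
$\min_{k\le n}f(p_k)$ does not involve them.

\item A convex function with $L$-Lipschitz gradient is a Moreau envelope
\cite[Chapter~18]{BC}. Gradient methods with prescribed coefficients, including methods
with momentum, are therefore linear schemes with $c_k=1/L$. The case $\CC=\SD$ applies to
them. Proposition~\ref{prop:speed} is not asserted for that class.

\item Extending a finite run to a new operator or function, and obtaining weights by
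duality, are ideas from performance estimation \cite{DT,THG,RTBG}. Weights as in
\eqref{eq:cert} are accuracy certificates in the sense of Nemirovski, Onn and Rothblum
\cite{NOR}. The closest general result that we know is due to Grimmer and Wang \cite{GW}.
They show that a guaranteed bound on the objective gap of a first-order method implies,
under mild conditions, a primal-dual bound at the same rate. Theorem~\ref{thm:rate}
assumes neither a rate nor convergence.

\item The weak convergence results \cite[Theorem~3]{EB} and \cite[Theorem~4.1]{Ouy}
require \eqref{eq:region}. Theorem~\ref{thm:weak} replaces it with stability, which is
necessary for convergence on all solvable problems. The price is the damping and the sign
and boundedness assumptions on $(\gamma_k)$ and $(c_k)$. For $\gamma_k\equiv2$,
Corollary~\ref{cor:lax}\ref{lax:iii} is the classical convergence theorem for averaged
nonexpansive maps \cite[Chapter~5]{BC}. The passage from stability to convergence is
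analogous to the Lax--Richtmyer theorem \cite{LR} for linear difference equations.
\end{enumerate}
\end{remark}

\end{document}
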